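# Velocity measurement selection for second-order consensus against disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute and relative velocity protocols for second-order consensus take one velocity measurement at every agent and on every edge, respectively. This paper asks how many measurements are needed to keep the $\mathcal L_2$ gain from the disturbance to the consensus error at most $\gamma$. The graph is connected, weighted and undirected, the position coupling $\alpha L$ is fixed, and the velocity gains may be retuned. We first show that either protocol can be approximated, to any relative $H_\infty$ accuracy, by one whose number of measurements is bounded by an explicit spectral quantity. Next, let $N$ be the largest number of nonzero natural frequencies $\sqrt{\alpha\lambda_l}$ in an interval of length $1/\gamma$. No velocity feedback, even a nonlinear or centralized one, attains $\gamma$ with fewer than $N$ linear measurements. On vertex-transitive graphs with $n$ agents, $O(N\ln\frac{16n}{N}\ln\ln\frac{16n}{N})$ absolute measurements with constant gains attain it, provided that $\alpha\lambda_2$ is bounded away from zero and $\gamma$ exceeds the optimal gain $1/(\alpha\lambda_2)$ by a fixed factor. The first logarithm cannot be removed. The relative protocol obeys the same bound if the degree and $\lambda_n/\lambda_2$ are also bounded. On rings, however, it can need $\Theta(n)$ measurements where the absolute protocol needs $n^{1/2+o(1)}$.

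**Keywords:** Multi-agent systems; Second-order consensus; Anti-disturbance capability; Sparse feedback; Protocol selection

## 1. Introduction

Consensus is a basic task in the coordination of multi-agent systems (MASs). For double-integrator agents, position coupling alone produces undamped oscillations, so velocity feedback has to be added. The two classical choices use each agent's own velocity [1] or the velocity differences between neighbors [2].

The choice affects how disturbances spread through a large network [3]. Wang, Zhou, Zhang, Liu and Zheng [4] computed the $\mathcal L_2$ gains of both protocols on undirected graphs. For equal tunable gains, the absolute protocol is better when $\lambda_2<1$ and the relative protocol is better when $\lambda_2>1$. Their formulas also show that both reach the same optimum $1/(\alpha\lambda_2)$ once the velocity gain is large enough. Hierarchical networks were compared in [5]. In these comparisons, every agent or every edge carries a velocity measurement.

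Less is known when measurements are scarce. Conditions for convergence under partial damping were given in [6,7], and eigenvalue multiplicities determine the least number of inputs for controllability [8]. These results do not bound a disturbance gain. Sparse feedback can be designed numerically [9], and the trade-off between control nodes and control energy was studied for first-order networks in [10]. Spectral sparsification [11] has been used to remove links from consensus networks [12], but at least $n-1$ links remain. It also yields sparse time-varying actuator schedules that approximate a Gramian [13].

This paper studies how many fixed velocity measurements a prescribed $\mathcal L_2$ gain requires, and which protocol needs fewer. Sparse damping generally does not commute with the Laplacian, so the modal decomposition of [4] is lost. Moreover, one placement must serve all frequencies, and a large local gain may pin an agent instead of dissipating energy. The contributions are as follows.

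1) On every connected weighted undirected graph, both protocols are sparsified with any prescribed relative $H_\infty$ error. The number of measurements is bounded in terms of how many modes resonate together at each location (Theorems 1 and 2).

2) On vertex-transitive graphs, the least number of absolute measurements is shown to lie between $N$ and $O(N\ln\frac{16n}{N}\ln\ln\frac{16n}{N})$, where $N$ is the largest number of nonzero natural frequencies in an interval of length $1/\gamma$. The upper bound assumes $\gamma\ge(1+\varepsilon)/(\alpha\lambda_2)$, and its constant depends only on $\varepsilon$ and a lower bound for $\alpha\lambda_2$. It is optimal in the worst case up to the double logarithm. On other graphs it holds with an explicit eigenvector factor (Theorem 3 and Example 1).

3) Under the same assumptions, the absolute protocol is within logarithmic factors of every velocity feedback in its number of measurements. The relative protocol shares this property when the degree and $\lambda_n/\lambda_2$ are bounded, and it loses the property on rings (Theorem 4).

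Section 2 states the problem. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, $X^H$ is the conjugate transpose, and $\mathbf j$ is the imaginary unit. The standard basis vectors are $e_i$, and $\Phi_n=I-\mathbf 1\mathbf 1^\top/n$. Intervals used to count frequencies are closed. The letter $C$ denotes an absolute constant that may change between occurrences, and $C_\varepsilon=C\varepsilon^{-2}\ln^2(2/\varepsilon)$. For $0<x\le n$, put
$$f(x)=x\,\ln\frac{16n}{x}\,\ln\ln\frac{16n}{x}.$$
The function $f$ increases and $f(x)/x$ decreases. Hence $f(x)\le Kf(x')$ whenever $x\le Kx'$ and $K\ge1$.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ is a connected undirected graph with $n\ge2$ vertices and weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and real orthonormal eigenvectors $\varphi_1,\dots,\varphi_n$. The graph is *vertex-transitive* if its weight-preserving automorphisms act transitively on $\mathcal V$.

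We use the Lieb–Thirring inequality and the convexity of $X\mapsto\operatorname{tr}X^{-p}$ in the following form.

**Lemma 1** (see [14]). *For positive definite $X,G$ and an integer $p\ge1$,*
$$\operatorname{tr}(X^{-1/2}GX^{-1/2})^p\le\operatorname{tr}(X^{-p}G^p),$$
$$\operatorname{tr}X^{-p}-p\operatorname{tr}\big(X^{-p-1}(G-X)\big)\le\operatorname{tr}G^{-p}.$$

### 2.2. Problem statement

Consider the agents $\dot x_i=v_i$, $\dot v_i=u_i+w_i$, with disturbance $w\in\mathcal L_2[0,\infty)$. Fix $\alpha>0$. The absolute and relative velocity protocols are
$$u_i=\alpha\sum_j a_{ij}(x_j-x_i)-\beta_iv_i,\tag{1}$$
$$u_i=\alpha\sum_j a_{ij}(x_j-x_i)+\sum_j\beta_{ij}a_{ij}(v_j-v_i),\tag{2}$$
where $\beta_i\ge0$ and $\beta_{ij}=\beta_{ji}\ge0$. Each agent or edge with a nonzero gain counts as one *measurement*. Both protocols have the form
$$u=-\alpha Lx-Dv,\qquad D=\sum_q\beta_qb_qb_q^\top .$$
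In (1), $q=i$ is an agent and $b_q=e_i$. In (2), $q=\{i,j\}$ is an edge and $b_q=\sqrt{a_{ij}}(e_i-e_j)$.

The MAS *reaches consensus* if, for $w=0$, the consensus error $y=(\Phi_nx,\Phi_nv)$ tends to zero from every initial state. Let $T_D$ be the transfer matrix from $w$ to $y$. The $\mathcal L_2$ gain is then
$$\|T_D\|_\infty=\sup_{\omega>0}\sqrt{1+\omega^2}\,\|\Phi_nZ_D(\omega)^{-1}\|,\qquad Z_D(\omega)=\alpha L-\omega^2I+\mathbf j\omega D .$$
Testing with the input $Z_D(\omega)\varphi_2$ as $\omega\to0$ shows that $\|T_D\|_\infty\ge1/(\alpha\lambda_2)$ for every $D$.

The *full protocols* of [4] have all velocity gains equal to some $\beta>0$. Denote their transfer matrices by $T_1$ and $T_2$. Define the *natural frequencies* $\omega_l=\sqrt{\alpha\lambda_l}$, and set $c_l=\beta$ for (1) and $c_l=\beta\lambda_l$ for (2). The gain of either full protocol equals
$$\sup_{\omega>0}\ \max_{l\ge2}\frac{\sqrt{1+\omega^2}}{|z_l|},\qquad z_l=\omega_l^2-\omega^2+\mathbf j\omega c_l.\tag{3}$$
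The following bound is a consequence of the formulas in [4]. We include a direct proof.

**Lemma 2.** *Let $\chi=\sqrt{1+2/(\alpha\lambda_2)}$. The gain (3) is at most $\max\{1/(\alpha\lambda_2),\,\chi/c_2\}$.*

**Proof.** Call this maximum $1/g$. For $l\ge2$ we have $\omega^2c_l^2\ge g^2\omega^2+2g^2\omega^2/\omega_2^2$. If $2\omega^2<\omega_2^2$, we also have
$$(\omega_l^2-\omega^2)^2\ge\omega_2^4(1-2\omega^2/\omega_2^2)\ge g^2(1-2\omega^2/\omega_2^2).$$
Thus $|z_l|^2\ge g^2(1+\omega^2)$ for every $\omega$. $\square$

**Definition 1.** Let $k_a(\gamma)$ and $k_r(\gamma)$ be the least numbers of measurements with which (1) and (2), respectively, reach consensus with $\mathcal L_2$ gain at most $\gamma$.

As a benchmark, let $k_*(\gamma)$ be the least $k$ for which some feedback
$$u=-\alpha Lx+\mathcal K(Hv),\qquad H\in\mathbb R^{k\times n},\tag{4}$$
has $\mathcal L_2$ gain at most $\gamma$ from rest. Here $\mathcal K$ is any causal operator that maps the zero signal to zero and gives unique closed-loop solutions. It may be nonlinear, time-varying and centralized, and it may act on all agents. Clearly $k_*\le\min\{k_a,k_r\}$.

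## 3. Main results

We begin with two selection lemmas. The first uses the barrier method of Batson, Spielman and Srivastava [11], with the higher-power potentials of [15,16]. Its one-step estimate follows Lee and Sun [16].

The usual bounds for sums of semidefinite matrices are not enough here. A bound linear in the dimension [17] saves nothing over $n$. Independent sampling [18] costs a factor $\ln n$, which removes the saving when we seek a small fixed fraction of the agents.

**Lemma 3.** *Let $q$ and $g$ range over finite sets. Let $A_{q,g}\succeq0$ have order $d_g$, and put $A_g=\sum_qA_{q,g}$ and $d=\sum_gd_g$. Given numbers $h_g>0$ and an integer $p\ge2\max_gh_g$, set*
$$\tau=\sum_q\max_g\frac{\|A_{q,g}\|}{h_g}+2d\,e^{-p}\max_g\frac{\|A_g\|}{h_g}.$$
*There are weights $s_q\ge0$, at most $\lceil3p\tau\rceil$ of them nonzero, such that for every $g$,*
$$e^{-4h_g}A_g-I\preceq\sum_qs_qA_{q,g}\preceq e^{4h_g}A_g+I.$$

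**Proof.** We may assume $\tau>0$. Put $k=\lceil3p\tau\rceil$. Starting from zero weights, we increase one weight in each of $k$ steps. After $t$ steps, define
$$U_g=I+\frac tk e^{4h_g}A_g-\sum_qs_qA_{q,g},\qquad V_g=I-\frac tk e^{-4h_g}A_g+\sum_qs_qA_{q,g}.$$
We keep these matrices positive definite and maintain
$$\sum_g\operatorname{tr}(U_g^{-p}+V_g^{-p})\le2d.\tag{5}$$
Both conditions hold at $t=0$, and positivity at $t=k$ proves the lemma.

Suppose that they hold after $t$ steps. The scalar inequality $x\le e+e^{1-p}x^p$ for $x>0$ gives, for $X\succ0$ and $A\succeq0$,
$$\|X^{-1/2}AX^{-1/2}\|=\|A^{1/2}X^{-1}A^{1/2}\|\le3\|A\|+3e^{-p}\operatorname{tr}(X^{-p}A).$$
Therefore $A_{q,g}\preceq h_g\rho_qU_g$ and $A_{q,g}\preceq h_g\rho_qV_g$, where
$$\rho_q=3\max_g\frac{\|A_{q,g}\|}{h_g}+3e^{-p}\sum_g\frac{\operatorname{tr}\big((U_g^{-p}+V_g^{-p})A_{q,g}\big)}{h_g}.$$
By (5), $\sum_q\rho_q\le3\tau\le k/p$. Choose probabilities $\pi_q\ge p\rho_q/k$, draw one index $q$, and increase $s_q$ by $1/(k\pi_q)$. The increment $\Delta_g=A_{q,g}/(k\pi_q)$ satisfies
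$$\mathbb E\Delta_g=\frac{A_g}{k},\qquad \Delta_g\preceq\frac{h_g}{p}U_g,\qquad \Delta_g\preceq\frac{h_g}{p}V_g.\tag{6}$$

Fix $g$ and omit it from the notation. Since $h/p\le1/2$, the mean value theorem gives
$$(1-x)^{-p}\le1+pe^{4h}x\quad(0\le x\le h/p),$$
$$(1+x)^{-p}\le1-pe^{-4h}x\quad(0\le x\le 2h/p).$$

The new value of $U$ is $X-\Delta$, where $X=U+e^{4h}A/k\succeq U$. The matrix $B=X^{-1/2}\Delta X^{-1/2}$ has norm at most $h/p$, so $X-\Delta\succ0$. The two parts of Lemma 1 give
$$\mathbb E\operatorname{tr}(X-\Delta)^{-p}\le\mathbb E\operatorname{tr}\big(X^{-p}(I-B)^{-p}\big)\le\operatorname{tr}X^{-p}+p\operatorname{tr}\big(X^{-p-1}(X-U)\big)\le\operatorname{tr}U^{-p}.$$

The new value of $V$ is $X+\Delta$, where now $X=V-e^{-4h}A/k$. Taking expectations in (6) shows that $X\succeq V/2$. Thus $\|X^{-1/2}\Delta X^{-1/2}\|\le2h/p$, and in the same way
$$\mathbb E\operatorname{tr}(X+\Delta)^{-p}\le\operatorname{tr}X^{-p}-p\operatorname{tr}\big(X^{-p-1}(V-X)\big)\le\operatorname{tr}V^{-p}.$$
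Summing over $g$, we see that some choice of $q$ preserves (5). $\square$

The response of a mode decays only inversely with the distance from its resonance, so distant modes cannot be ignored. The next lemma controls these tails at all frequencies with one set of weights.

**Lemma 4.** *Let finitely many real vectors $\psi_q$, of dimension between $1$ and $n$, satisfy $\sum_q\psi_q\psi_q^\top=I$. Attach a real number $\theta_l$ to each coordinate $l$, and define*
$$\nu_q=\max_{\theta\in\mathbb R}\sum_{l:\ \theta_l\in[\theta,\theta+1]}\psi_q(l)^2,\qquad\nu=\sum_q\nu_q,\qquad W_\theta=\operatorname{diag}\Big(\frac1{\max\{1,|\theta_l-\theta|\}}\Big).$$
*For $0<\delta\le1/2$, there are weights $s_q\ge0$, at most $C_\delta f(\nu)$ of them nonzero, such that $S=\sum_qs_q\psi_q\psi_q^\top$ satisfies*
$$\|W_\theta^{1/2}(S-I)W_\theta^{1/2}\|\le\delta\qquad\text{for all }\theta\in\mathbb R.\tag{7}$$

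**Proof.** Note that $1\le\nu\le\sum_q\|\psi_q\|^2\le n$. Put $\eta=\delta/30$ and
$$r_0=1,\qquad r_1=\lceil\eta^{-4}\rceil,\qquad r_{t+1}=r_t^2\quad(t\ge1).$$
Let $J\ge1$ be the least index with $r_J\ge n/\nu$. Then $r_J\le\max\{r_1,(n/\nu)^2\}$ and $J\le C\ln\ln(16n/\nu)$.

(I) *A finite family of weights.* For each level $0\le t<J$ and each $c\in r_t\mathbb Z$, let $W_{t,c}$ be diagonal, with entry $1/\max\{r_t,|\theta_l-c|\}$ when $|\theta_l-c|\le2r_{t+1}$ and zero otherwise. At level $J$, take the single matrix $I/r_J$. Discard the zero matrices, restrict each remaining matrix to its support, and index this family by $g$.

At level $t<J$, each coordinate belongs to at most $5r_{t+1}$ supports. The total dimension is therefore $d\le11nr_J$. Splitting each support into unit intervals gives
$$\psi_q^\top W_{t,c}\psi_q\le2\nu_q\sum_{m=0}^{2r_{t+1}-1}\frac1{\max\{r_t,m\}}\le4\nu_q\ln r_{t+1}.\tag{8}$$

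(II) *Selection.* Apply Lemma 3 with $p=\lceil2\ln r_J\rceil$ and
$$A_{q,g}=\sigma_gW_g^{1/2}\psi_q\psi_q^\top W_g^{1/2},\qquad(\sigma_g,h_g)=\begin{cases}(\eta^{-1},\ \eta)&\text{at level }0,\\ (J\eta^{-2},\ \tfrac18\ln r_t)&\text{at level }t\ge1.\end{cases}$$
We have $h_g\ge1$ at the positive levels. By (8), the ratio $\|A_{q,g}\|/h_g$ is at most $4\eta^{-2}\nu_q\ln r_1$ at level $0$, and at most $64J\eta^{-2}\nu_q$ at levels $1,\dots,J-1$. At level $J$ it is at most $J\eta^{-2}\|\psi_q\|^2/r_J$.

Also, $\|A_g\|/h_g\le J\eta^{-2}$ and $2de^{-p}\le22n/r_J\le22\nu$. Hence
$$\tau\le\eta^{-2}\nu(4\ln r_1+87J),\qquad \lceil3p\tau\rceil\le C_\delta f(\nu).$$
The selected weights satisfy
$$\|W_g^{1/2}(S-I)W_g^{1/2}\|\le e^{4\eta}-1+\eta\le6\eta\quad\text{at level }0,\tag{9}$$
$$\|S^{1/2}W_gS^{1/2}\|=\|W_g^{1/2}SW_g^{1/2}\|\le r_t^{-1/2}+\eta^2/J\quad\text{at level }t\ge1.\tag{10}$$
The right-hand sides of (10), summed over $t=1,\dots,J$, total at most $3\eta^2$.

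(III) *An arbitrary $\theta$.* Write $W_\theta=W'+W''$, where $W'$ keeps the coordinates with $|\theta_l-\theta|\le r_1$. Let $c(t)$ be a point of $r_t\mathbb Z$ nearest to $\theta$. Comparing entries on the ranges $r_t<|\theta_l-\theta|\le r_{t+1}$, and on the two end ranges, gives
$$W'\preceq2W_{0,c(0)},\qquad W''\preceq2\sum_{t=1}^{J-1}W_{t,c(t)}+I/r_J.$$
All these matrices are diagonal. By (9), the $W'$ block of the matrix in (7) has norm at most $12\eta$. By (10), $\|S^{1/2}(W'')^{1/2}\|^2\le6\eta^2$. Since $\|W''\|\le\eta^4$, the $W''$ block has norm at most $6\eta^2$.

Finally, $W'W''=0$, so each off-diagonal block has norm
$$\|(W')^{1/2}S(W'')^{1/2}\|\le\sqrt{1+12\eta}\,\sqrt6\,\eta\le3\eta.$$
The total is at most $18\eta+6\eta^2\le\delta$. $\square$

### 3.1. Anti-disturbance capability with sparse absolute velocity information

For $\beta>0$, define
$$\nu_a=\sum_{i\in\mathcal V}\ \max_{t\in\mathbb R}\sum_{l:\ \omega_l\in[t,t+\beta]}\varphi_l(i)^2 .$$
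Each summand is the largest modal weight that one agent carries in a frequency band of width $\beta$.

**Theorem 1.** *Let $\mathcal G$ be a connected weighted undirected graph, let $\alpha,\beta>0$, and let $0<\varepsilon\le1$. There is an absolute velocity protocol (1), with at most $C_\varepsilon f(\nu_a)$ measurements, that reaches consensus and satisfies*
$$\|T_D-T_1\|_\infty\le\varepsilon\|T_1\|_\infty .$$

**Proof.** Apply Lemma 4 with $\psi_i(l)=\varphi_l(i)$, $\theta_l=\omega_l/\beta$ and $\delta=\varepsilon/4$. Set $\beta_i=\beta s_i$. We work in the eigenbasis of $L$, where $D=\beta S$.

(I) *Resolvent comparison.* Fix $\omega>0$, put $\theta=\omega/\beta$, and write $W_l$ for the diagonal entries of $W_\theta$. Since $|\omega_l^2-\omega^2|\ge\omega|\omega_l-\omega|$,
$$\omega c_l/|z_l|\le W_l.\tag{11}$$
Define
$$Z=\operatorname{diag}(z_l),\qquad E=\operatorname{diag}\big(\sqrt{\omega c_l/W_l}\big),\qquad Y=W_\theta^{1/2}(S-I)W_\theta^{1/2}.$$
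Then $Z_D=Z+\mathbf jEYE$ and $\|Y\|\le\delta$. By (11), the matrix $K=\mathbf jEZ^{-1}E$ has norm at most one. Thus $Z_D$ is invertible. With $F=EZ^{-1}=\operatorname{diag}(F_l)$, the matrix inversion lemma gives
$$Z_D^{-1}-Z^{-1}=-\mathbf jFY(I+KY)^{-1}F,\tag{12}$$
where
$$\|Y(I+KY)^{-1}\|\le2\delta,\qquad|F_l|^2\le1/|z_l|.\tag{13}$$

(II) *Consensus.* If $\zeta\ne0$ is a closed-loop eigenvalue, some $x\neq0$ satisfies
$$\zeta\|x\|^2+x^HDx+\alpha\zeta^{-1}x^HLx=0.$$
Taking real parts excludes $\operatorname{Re}\zeta>0$. Step (I) excludes nonzero imaginary eigenvalues.

The kernel of the state matrix is spanned by $(\varphi_1,0)$. A Jordan chain would require $\varphi_1^\top D\varphi_1=0$, whereas (7) at $\theta=0$ gives $\varphi_1^\top D\varphi_1\ge\beta(1-\delta)$. So zero is a simple eigenvalue, its mode does not affect $y$, and consensus is reached.

(III) *The gain.* By (12) and (13), it suffices to prove
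$$\sqrt{1+\omega^2}\,|F_lF_m|\le2\|T_1\|_\infty\qquad(l\ge2,\ m\ge1).\tag{14}$$
For $m\ge2$ this follows from (3) and (13). The case $m=1$ describes a disturbance common to all agents. To treat it, evaluate (3) at resonance:
$$\frac{\sqrt{1+\omega_l^2}}{\omega_l\beta}\le\|T_1\|_\infty\qquad(l\ge2).\tag{15}$$

If $\omega\ge\omega_2/2$, then $|z_1|\ge\omega\beta$ and (15) give $\sqrt{1+\omega^2}/|z_1|\le2\|T_1\|_\infty$. Together with (3) and (13), this proves (14).

If $\omega<\omega_2/2$, inequality (11) for the first mode gives
$$|F_lF_1|=\frac{\omega\beta}{|z_l||z_1|\sqrt{W_lW_1}}\le\frac1{|z_l|W_l}.$$
When $W_l=1$, use (3). Otherwise $W_l\ge\beta/\omega_l$ and $|z_l|\ge\frac34\omega_l^2$, and (15) bounds the left side of (14) by $\frac43\|T_1\|_\infty$.

Hence $\|T_D-T_1\|_\infty\le4\delta\|T_1\|_\infty=\varepsilon\|T_1\|_\infty$. $\square$

### 3.2. Anti-disturbance capability with sparse relative velocity information

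For the relative protocol, reciprocal frequencies take the place of frequencies. Define
$$\nu_r=\sum_{q\in\mathcal E}\ \max_{t\in\mathbb R}\sum_{l\ge2:\ 1/\omega_l\in[t,t+\beta/\alpha]}\frac{(b_q^\top\varphi_l)^2}{\lambda_l}.$$

**Theorem 2.** *Let $\mathcal G$ be a connected weighted undirected graph, let $\alpha,\beta>0$, and let $0<\varepsilon\le1$. There is a relative velocity protocol (2), with at most $C_\varepsilon f(\nu_r)$ measurements, that reaches consensus and satisfies*
$$\|T_D(\mathbf j\omega)-T_2(\mathbf j\omega)\|\le\varepsilon\|T_2(\mathbf j\omega)\|\qquad\text{for every }\omega>0 .$$

**Proof.** Since $D\mathbf 1=0$, the average decouples and we may work on $\mathbf 1^\perp$. For $l\ge2$, put $\psi_q(l)=b_q^\top\varphi_l/\sqrt{\lambda_l}$. The identity $\sum_qb_qb_q^\top=L$ gives $\sum_q\psi_q\psi_q^\top=I$.

Apply Lemma 4 with $\theta_l=\alpha/(\beta\omega_l)$ and $\delta=\varepsilon/2$, and set $\beta_q=\beta s_q$. In the eigenbasis, $D$ has entries $\sqrt{c_lc_m}\,S_{lm}$, where $c_l=\beta\omega_l^2/\alpha$. For $\theta=\alpha/(\beta\omega)$,
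$$\frac{|\omega_l^2-\omega^2|}{\omega c_l}\ge\frac{\alpha|\omega_l-\omega|}{\beta\omega\omega_l}=|\theta_l-\theta|.$$
So (11) holds, and hence so do (12) and (13). They yield
$$\|Z_D^{-1}-Z^{-1}\|\le2\delta\max_{l\ge2}|z_l|^{-1}=\varepsilon\|Z^{-1}\|,$$
which is the stated estimate.

As in Theorem 1, there are no eigenvalues in the open right half-plane and no nonzero imaginary eigenvalues. Zero is excluded because $L$ is positive definite on $\mathbf 1^\perp$. Thus consensus is reached. $\square$

**Remark 1.** The selection can be made deterministic by choosing, at each step of Lemma 3, the index that minimizes the new potential. The design uses the spectral decomposition of $L$. The resulting protocols have constant gains and need only local information.

### 3.3. Protocol selection for fewer velocity measurements

Let $N(\gamma)$ be the largest number of the frequencies $\omega_2,\dots,\omega_n$, counted with multiplicity, in an interval of length $1/\gamma$. Our lower bound uses a combination of nearby modes. Such wave packets are a standard test for observability [19].

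**Lemma 5.** *Let $\xi\ne0$ be a real linear combination of eigenvectors $\varphi_l$, $l\ge2$, whose frequencies lie in an interval of length $1/\gamma$. If $H\xi=0$, every feedback (4) with this $H$ has $\mathcal L_2$ gain greater than $\gamma$.*

**Proof.** Normalize $\|\xi\|=1$. Let $\omega_-$ and $\omega_+$ be the smallest and largest frequencies involved, and put $\omega^2=(\omega_-^2+\omega_+^2)/2$. Then
$$\|(\alpha L-\omega^2I)\xi\|\le\tfrac12(\omega_+^2-\omega_-^2)\le\omega/\gamma.$$
Take a nonzero smooth function $g$ supported in $(0,1)$, and let $a(t)=g(t/R)\cos\omega t$. Apply the disturbance $w=\ddot a\,\xi+\alpha aL\xi$. The closed-loop solution from rest is $x=a\xi$, because $Hv$ vanishes identically along it.

Since $\xi\perp\mathbf 1$, the error is $y=(a\xi,\dot a\xi)$. As $R\to\infty$, the ratio $\|y\|_{\mathcal L_2}/\|w\|_{\mathcal L_2}$ tends to
$$\frac{\sqrt{1+\omega^2}}{\|(\alpha L-\omega^2I)\xi\|}>\gamma,$$
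where the limit is infinite if the denominator vanishes. $\square$

For the upper bounds we measure how evenly the eigenspaces are spread. Let $m_\lambda$ be the multiplicity of the eigenvalue $\lambda$, and put
$$\varrho_a=\sum_{i\in\mathcal V}\max_\lambda\frac1{m_\lambda}\sum_{l:\lambda_l=\lambda}\varphi_l(i)^2,\qquad\varrho_r=\sum_{q\in\mathcal E}\max_{\lambda>0}\frac1{m_\lambda}\sum_{l:\lambda_l=\lambda}\frac{(b_q^\top\varphi_l)^2}{\lambda}.$$
For fixed $\lambda$, each quantity being maximized is constant on automorphism orbits and sums to one over all vertices or edges. Thus $\varrho_a$ is at most the number of vertex orbits, and $\varrho_r$ is at most the number of edge orbits.

In particular, a vertex-transitive graph with $d_{\mathcal G}$ neighbors per vertex has $\varrho_a=1$ and $\varrho_r\le d_{\mathcal G}$. The cosine eigenvectors of an unweighted path give $\varrho_a\le2$. So $\varrho_a\le2$ for all the families examined in [4]: complete graphs, stars, paths and ring lattices.

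**Theorem 3.** *Let $\mathcal G$ be a connected weighted undirected graph. Let $0<\varepsilon\le1$ and $\gamma\ge(1+\varepsilon)/(\alpha\lambda_2)$. Write $N=N(\gamma)$ and $\chi=\sqrt{1+2/(\alpha\lambda_2)}$. Then*
$$N\le k_*(\gamma)\le k_a(\gamma)\le C_\varepsilon\,\chi\,\varrho_a\,N\ln\frac{16n}{N}\ln\ln\frac{16n}{N},\tag{16}$$
$$N\le k_*(\gamma)\le k_r(\gamma)\le C_\varepsilon\,\chi\,\varrho_r\frac{\lambda_n}{\lambda_2}\,N\ln\frac{16n}{N}\ln\ln\frac{16n}{N}.\tag{17}$$

**Proof.** If $H$ has fewer than $N$ rows, it annihilates a nonzero vector in the span of the $N$ modes that define $N(\gamma)$. Lemma 5 gives the lower bounds.

For (16), take $\beta=(1+\varepsilon)\chi/\gamma$. Lemma 2 gives $\|T_1\|_\infty\le\gamma/(1+\varepsilon)$, so the protocol of Theorem 1 has gain at most $\gamma$. An interval of length $\beta$ contains at most $\lceil2\chi\rceil N+1\le4\chi N$ frequencies, including $\omega_1$. Hence $\nu_a\le4\chi\varrho_aN$, and $f(\nu_a)\le4\chi\varrho_af(N)$.

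For (17), take $\beta=(1+\varepsilon)\chi/(\gamma\lambda_2)$. By Lemma 2, the protocol of Theorem 2 has gain at most $\gamma$. If $|1/\omega_l-1/\omega_m|\le\beta/\alpha$, then
$$|\omega_l-\omega_m|\le\beta\lambda_n\le\frac{2\chi\lambda_n}{\gamma\lambda_2}.$$
Hence $\nu_r\le3\chi\varrho_r(\lambda_n/\lambda_2)N$, and the bound follows in the same way. $\square$

**Remark 2.** The assumption on $\gamma$ implies $\chi\le\sqrt{1+2\gamma}$. In particular, $\chi\le\sqrt3$ whenever the target is attenuation, $\gamma\le1$, however small $\lambda_2$ is.

We can now compare the two kinds of velocity information.

**Theorem 4.** *Let $\mathcal G$ be connected and vertex-transitive, with $d_{\mathcal G}$ neighbors per vertex. Let $\varepsilon,\gamma,\chi$ be as in Theorem 3.*

1) *The absolute protocol satisfies $k_a(\gamma)\le C_\varepsilon\,\chi\, f(k_*(\gamma))$.*

2) *The relative protocol satisfies $k_r(\gamma)\le C_\varepsilon\,\chi\, d_{\mathcal G}\,(\lambda_n/\lambda_2)\,f(k_*(\gamma))$.*

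3) *On the unweighted ring with $n\ge3$, take $\alpha=1/\lambda_2$ and $\gamma=2$, which is twice the optimal gain. Then*
$$\sqrt n/C\le k_a(2)\le C\sqrt n\,\ln(16n)\ln\ln(16n),\qquad n/13\le k_r(2)\le n.$$

**Proof.** Statements 1) and 2) follow from Theorem 3, because $N\le k_*\le n$ and $f$ increases.

On the ring, the nonzero frequencies are $\sin(\pi j/n)/\sin(\pi/n)$ for $1\le j<n$. By concavity, two indices in $[1,n/2]$ at distance $t$ give frequencies differing by at least
$$\frac{1-\cos(\pi t/n)}{\sin(\pi/n)}\ge\frac{2t^2}{\pi n}.$$
On the other hand, all indices with $|j-n/2|\le t$ give frequencies in an interval of length $\pi^2t^2/(4n)$. Thus $N(2)=\Theta(\sqrt n)$, and (16) gives the bounds on $k_a(2)$. Lemma 2 gives $k_r(2)\le n$.

For the last lower bound we compare the network with one whose measured edges are locked, an idea familiar from cable damping [20]. Suppose that (2) reaches consensus with $k\le n/9$ measurements. Take $\varphi_2(j)=\sqrt{2/n}\cos(2\pi j/n)$. Its increments around the ring have squares at most $2\lambda_2/n$.

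Choose $z\perp\mathbf 1$ with the same increments as $\varphi_2$ on the measured edges. On the other edges give it one common increment, chosen so that all increments sum to zero. Then
$$\|z\|^2\le\alpha z^\top Lz\le\frac2n\Big(k+\frac{k^2}{n-k}\Big)\le\frac{9k}{4n}\le\frac14.$$
The vector $\xi=\varphi_2-z$ therefore satisfies $D\xi=0$ and $\xi^\top\varphi_2\ge1/2$.

The matrix $Q=\alpha L-I$ is positive semidefinite on $\mathbf 1^\perp$ and annihilates $\varphi_2$. At frequency $\omega=1$, let $x\perp\mathbf 1$ solve $(Q+\mathbf jD)x=\varphi_2$. Then $x^HQx=\operatorname{Re}(x^H\varphi_2)\le\|x\|$ and $\xi^\top Qx=\xi^\top\varphi_2$. The Cauchy–Schwarz inequality for $Q$ gives
$$\frac14\le(\xi^\top Q\xi)(x^HQx)\le(z^\top Qz)\|x\|\le\frac{9k}{4n}\|x\|.$$
Hence $\|T_D\|_\infty\ge\sqrt2\,n/(9k)$. A gain of at most $2$ requires $k\ge\sqrt2\,n/18>n/13$. $\square$

**Remark 3.** The rule of [4] compares the full protocols at equal gains and switches at $\lambda_2=1$. When gains are tunable and measurements are counted, there is no such switch. For example, multiplying the ring's weights by a constant and dividing $\alpha$ by the same constant leaves statement 3) unchanged, although $\lambda_2$ can then take any positive value.

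## 4. Examples

**Example 1 (the logarithm is necessary).** For all $r\ge1$ and $m\ge2$, we construct a weighted vertex-transitive graph on $n=3^rm$ vertices, and a gain $\alpha$ with $\alpha\lambda_2=2$, such that $N=N(1)=2m$ and
$$k_a(1)\ge m(r+1)=\frac N2\log_3\frac{6n}{N}.$$
Thus (16) is optimal in the worst case up to its double logarithm.

On $\mathbb Z_3^r$, assign eigenvalue zero to the constant character. Assign distinct eigenvalues close to $1$ to the conjugate pairs of other characters. The resulting real symmetric matrix is translation invariant and close to $I-3^{-r}\mathbf 1\mathbf 1^\top$. It is therefore a graph Laplacian.

Take the Cartesian product of this graph with a uniformly weighted complete graph on $m$ vertices whose nonzero eigenvalue is $2/\alpha$. For large $\alpha$, we have $\alpha\lambda_2=2$. Each pair of characters produces a cluster of $2m$ frequencies of diameter less than $1$. These clusters are more than $1$ apart from each other and from the remaining $m-1$ nonzero frequencies. Hence $N=2m$.

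Suppose that one of the $m$ copies of $\mathbb Z_3^r$ contains at most $r$ measured agents. They lie in an affine hyperplane of that copy. Let $\xi$ equal $1$ and $-1$ on the other two parallel hyperplanes, and zero elsewhere in the graph. Then $\xi$ belongs to the span of one cluster and vanishes at every measured agent. By Lemma 5, the gain exceeds $1$. Each copy therefore needs at least $r+1$ measurements.

**Example 2 (lattices).** Consider the unweighted torus $\mathbb Z_m^d$, with fixed $d\ge3$ and $n=m^d\to\infty$. Fix $0<\varepsilon\le1$. For any $0<\alpha\le1/\lambda_2$, the nearly optimal gain $(1+\varepsilon)/(\alpha\lambda_2)$ is attained with
$$O\big(n^{1-1/d}\ln n\,\ln\ln n\big)$$
absolute measurements. For $\alpha=1/\lambda_2$, every feedback (4) needs $\Omega(n^{1-1/d})$ measurements.

Indeed, the eigenvalues are the values of $\lambda(t)=4\sum_{j=1}^d\sin^2(t_j/2)$ on a grid of mesh $2\pi/m$. For uniformly distributed $t$, each summand has a density in $L^{3/2}$. By Young's inequality, $\lambda(t)$ has a bounded density. Since $\sqrt{\lambda(t)}$ is bounded and Lipschitz, an interval of length $O(1/m)$ contains $O(n/m)$ of the numbers $\sqrt{\lambda_l}$.

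Take $\beta=\chi\alpha\lambda_2\le\sqrt{3\alpha\lambda_2}=O(\sqrt\alpha/m)$. The full protocol is then optimal by Lemma 2, and vertex-transitivity gives $\nu_a=O(n/m)$. Theorem 1 yields the upper bound. For $\alpha=1/\lambda_2$, all frequencies lie in an interval of length $O(m)$, so $N(1+\varepsilon)=\Omega(n/m)$.

**Example 3 (random regular graphs).** Fix $d\ge3$ and $\alpha>0$, and let $\mathcal G$ be a uniformly random unweighted $d$-regular graph. For each sufficiently large fixed $\gamma$, with probability tending to one as $n\to\infty$,
$$c'\,\frac n\gamma\le k_*(\gamma)\le\max\{k_a(\gamma),k_r(\gamma)\}\le C'\,\frac{n\ln\gamma\,\ln\ln\gamma}{\gamma}.$$
Here $c',C'>0$ and the constants below depend only on $d$ and $\alpha$. So any fixed positive fraction of the agents suffices for a gain independent of $n$, and the gain is nearly inversely proportional to that fraction.

The lower bound holds because all frequencies lie in $[0,\sqrt{2d\alpha}]$. For the upper bound, $\lambda_2\ge d-2\sqrt{d-1}-o(1)$ with high probability [21]. The values of $\beta$ in the proof of Theorem 3, with $\varepsilon=1$, are thus $O(1/\gamma)$. In the definitions of $\nu_a$ and $\nu_r$, each band then covers eigenvalues in an interval of length $h=O(1/\gamma)$.

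For every fixed radius $R$, all but $o(n)$ vertices have a tree as their radius-$R$ neighborhood, with high probability. At such a vertex $i$, the measure with mass $\varphi_l(i)^2$ at each $\lambda_l$ shares its first $R$ moments with the Kesten–McKay law shifted to $[0,2d]$. That law has a bounded density [22].

Choose finitely many trapezoidal functions of height one and support length $4h$, so that the indicator of every interval of length $h$ in $[0,2d]$ lies below one of them. Approximate them on $[0,2d]$ by polynomials within $h$, and take $R$ larger than their degrees. Each such vertex then gives mass $O(h)$ to every interval of length $h$.

For an edge $q=\{i,j\}$, use $(b_q^\top\varphi_l)^2/\lambda_l\le2(\varphi_l(i)^2+\varphi_l(j)^2)/\lambda_2$. Every exceptional vertex or edge contributes at most one. Hence $\nu_a,\nu_r=O(n/\gamma)$, and Theorems 1 and 2 apply.

## 5. Conclusion

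The optimal disturbance gain of the two classical protocols depends only on $\alpha\lambda_2$. The number of velocity measurements needed to approach it depends on how closely the natural frequencies cluster. On vertex-transitive graphs with $\alpha\lambda_2$ bounded away from zero, we determined this number up to logarithmic factors for every target that exceeds the optimum by a fixed factor. Absolute velocity feedback with constant gains attains this order. Relative feedback does so when the degree and $\lambda_n/\lambda_2$ are bounded, but it can need polynomially more measurements on rings.

Three questions remain open: whether the double logarithm can be removed, what the sharp count is as $\alpha\lambda_2\to0$, and how many relative measurements are needed on general graphs with large $\lambda_n/\lambda_2$.

## References

[1] G. Xie, L. Wang, Consensus control for a class of networks of dynamic agents, *Int. J. Robust Nonlinear Control* 17 (2007).

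[2] W. Ren, E. Atkins, Distributed multi-vehicle coordinated control via local information exchange, *Int. J. Robust Nonlinear Control* 17 (2007).

[3] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, *IEEE Trans. Automat. Control* 57 (2012).

[4] J. Wang, L. Zhou, D. Zhang, J. Liu, Y. Zheng, Protocol selection for second-order consensus against disturbance, arXiv:2212.05240.

[5] J. Wang et al., Scalable second-order consensus of hierarchical groups, arXiv:2404.00625.

[6] F. Koerts, M. Bürger, A. van der Schaft, C. De Persis, Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems, *SIAM J. Control Optim.* 55 (2017).

[7] S. E. Tuna, Synchronization of small oscillations, *Automatica* 107 (2019).

[8] Z. Yuan, C. Zhao, Z. Di, W.-X. Wang, Y.-C. Lai, Exact controllability of complex networks, *Nat. Commun.* 4 (2013).

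[9] F. Lin, M. Fardad, M. R. Jovanović, Design of optimal sparse feedback gains via the alternating direction method of multipliers, *IEEE Trans. Automat. Control* 58 (2013).

[10] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014).

[11] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012).

[12] M. Siami, N. Motee, Network abstraction with guaranteed performance bounds, *IEEE Trans. Automat. Control* 63 (2018).

[13] M. Siami, A. Olshevsky, A. Jadbabaie, Deterministic and randomized actuator scheduling with guaranteed performance bounds, *IEEE Trans. Automat. Control* 66 (2021).

[14] E. Carlen, Trace inequalities and quantum entropy: an introductory course, *Contemp. Math.* 529 (2010).

[15] Z. Allen-Zhu, Z. Liao, L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, *STOC* (2015).

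[16] Y. T. Lee, H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, *FOCS* (2015).

[17] M. K. de Carli Silva, N. J. A. Harvey, C. M. Sato, Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms* 12 (2016).

[18] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).

[19] K. Ramdani, T. Takahashi, G. Tenenbaum, M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, *J. Funct. Anal.* 226 (2005).

[20] S. Krenk, Vibrations of a taut cable with an external damper, *J. Appl. Mech.* 67 (2000).

[21] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* 195 (2008).

[22] B. D. McKay, The expected eigenvalue distribution of a large regular graph, *Linear Algebra Appl.* 40 (1981).
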